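# A short proof of global convergence of shifted variable metric methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vlček and Lukšan used determinant estimates to prove global convergence of the shifted Broyden class with parameter $\eta\in[0,1]$ and of related limited-memory methods. They assume a uniformly convex objective function with bounded Hessian, a Wolfe line search, and a relative shift parameter that stays away from zero and satisfies a damping condition. We derive their result from one application of the Schwarz inequality to a single iteration. The update formula serves only to keep a matrix positive semidefinite. Under the same assumptions, the proof therefore covers every $\eta\ge0$ as well as the limited-memory methods, and it gives a linear rate of convergence.

**Keywords**

Unconstrained minimization, shifted variable metric methods, Broyden class, limited-memory methods, global convergence, linear convergence

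## 1 Introduction

This note concerns line search methods for minimizing a function $f:\mathcal R^N\to\mathcal R$. Given $x_1\in\mathcal R^N$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and let

$$x_{k+1}=x_k+s_k,\qquad s_k=-t_kH_kg_k,\qquad k\ge1. \tag{1.1}$$

Here $H_k$ is symmetric positive definite and the stepsize $t_k>0$ obeys the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.2}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We put $y_k=g_{k+1}-g_k$. Throughout, $f$ is twice continuously differentiable on $\{x:f(x)\le f_1\}$, and $g_k\ne0$ for all $k$, since otherwise the method stops.

Shifted variable metric (VM) methods are due to Vlček and Lukšan [5], [6], [7]. The main convergence result of [6], Theorem 2.8, gives $\liminf_{k\to\infty}|g_k|=0$ for the shifted Broyden class under assumptions recalled in Section 2. Its proof follows the determinant technique of Powell [4], see also [1]. It estimates the effect of the update and of the change of shift on $\det H_k$, multiplies these estimates over all iterations, and ends with a Zoutendijk-type theorem. Limited-memory methods require further arguments (Theorems 2.9–2.11 in [6]).

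We observe that the two assumptions made in [6] on the relative shift parameter, taken together, already force a decrease of $f$ proportional to $|g_k|^2$ in every iteration. No information has to be carried from one matrix $H_k$ to the next.

The individual inequalities we use are known. The line search and convexity estimates are standard, see [4], [3] and Lemma 2.1 in [2]; the last two papers combine them with the trace and determinant potential of [1] to analyse the BFGS method. The Schwarz inequality is used together with the damping condition in Lemma 2.8 of [6], as one step of the determinant estimate. Our contribution is to apply it directly to the decrease of $f$. We know of no earlier proof that is independent of the update, although of [5]–[7] we have examined only [6] in full.

Section 2.1 contains the convergence proof. It is applied to the shifted Broyden class in Section 2.2 and to limited-memory methods in Section 2.3. Section 3 comments on the assumptions.

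## 2 Global convergence of shifted variable metric methods

A shifted VM method uses matrices

$$H_k=\zeta_kI+A_k,\qquad \zeta_k>0,\qquad A_k\ \text{symmetric positive semidefinite}. \tag{2.1}$$

Following [6], we write

$$a_k=y_k^TH_ky_k,\qquad \hat a_k=y_k^Ty_k,\qquad b_k=s_k^Ty_k.$$

When a single iteration is discussed, the index $k$ is dropped and $+$ stands for $k+1$. The shift is updated by

$$\zeta_+=\varrho\sigma,\qquad \sigma=\mu b/\hat a, \tag{2.2}$$

where $\varrho>0$ is a correction parameter and $\mu\in(0,1)$ is the relative shift parameter. Updates of $A$ are specified in Sections 2.2 and 2.3.

### 2.1 Convergence for an arbitrary update

The first assumption below is Assumption 2.1 of [6]. The second is contained in Assumptions 2.2 and 2.3 of [6]; we call its last inequality the damping condition.

**Assumption 2.1.** *There are constants $0<\underline G\le\overline G<\infty$ such that, for every $x\in\mathcal R^N$, all eigenvalues of the Hessian matrix $G(x)$ of $f$ lie in $[\underline G,\overline G]$.*

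**Assumption 2.2.** *There is a constant $\underline\mu>0$ such that $\mu_k\ge\underline\mu$ and $\mu_k^2\le\zeta_k\hat a_k/a_k$ for all $k\ge1$.*

**Lemma 2.1.** *Suppose that Assumption 2.1 holds and that a step (1.1)–(1.2) is taken with a matrix of the form (2.1). Then $b>0$ and*

$$f-f_+\ \ge\ C\,\frac{\zeta\hat a}{a}\,|g|^2,\qquad C=\frac{\varepsilon_1(1-\varepsilon_2)}{\overline G}. \tag{2.3}$$

**Proof.** Put $\tau=-g^Ts=t\,g^THg>0$. Conditions (1.2) read

$$f-f_+\ge\varepsilon_1\tau,\qquad b\ge(1-\varepsilon_2)\tau.$$

In particular $b>0$, so $y\neq0$ and $a>0$. We have $y=\tilde Gs$, where $\tilde G=\int_0^1G(x+\xi s)\,d\xi$ has eigenvalues in $[0,\overline G]$. Hence $\hat a=s^T\tilde G^2s\le\overline G\,s^T\tilde Gs=\overline G\,b$.

The Schwarz inequality gives $b^2=t^2(g^THy)^2\le t^2a\,g^THg$, and (2.1) gives $g^THg\ge\zeta|g|^2$. Therefore

$$a\tau^2=(t^2a\,g^THg)(g^THg)\ \ge\ b^2\,\zeta|g|^2\ \ge\ (1-\varepsilon_2)\tau\cdot\frac{\hat a}{\overline G}\cdot\zeta|g|^2 .$$

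Dividing by $a\tau$ and using $f-f_+\ge\varepsilon_1\tau$, we obtain (2.3). $\square$

**Theorem 2.1.** *Let the iterates be generated by (1.1)–(1.2) with any matrices of the form (2.1), and let Assumptions 2.1 and 2.2 hold. Then $f^\star=\inf f$ is finite,*

$$\lim_{k\to\infty}|g_k|=0, \tag{2.4}$$

*and*

$$f_{k+1}-f^\star\le\Big(1-2\varepsilon_1(1-\varepsilon_2)\,\underline\mu^2\,\underline G/\overline G\Big)(f_k-f^\star),\qquad k\ge1. \tag{2.5}$$

**Proof.** Assumption 2.2 gives $\zeta_k\hat a_k/a_k\ge\mu_k^2\ge\underline\mu^2$, so by Lemma 2.1

$$f_k-f_{k+1}\ge C\underline\mu^2|g_k|^2,\qquad k\ge1. \tag{2.6}$$

By Taylor's theorem, every $x\in\mathcal R^N$ satisfies

$$f(x)\ge f_k+g_k^T(x-x_k)+\tfrac12\underline G\,|x-x_k|^2\ge f_k-|g_k|^2/(2\underline G).$$

Thus $f^\star$ is finite and $|g_k|^2\ge2\underline G(f_k-f^\star)$. Summing (2.6) gives $\sum_k|g_k|^2<\infty$, which implies (2.4). Substituting the lower bound on $|g_k|^2$ into (2.6) gives (2.5). $\square$

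Note that the proof needs no upper bound on $\|H_k\|$ or on the condition number of $H_k$. To apply Theorem 2.1 to a particular method, it remains only to check that the method preserves the form (2.1).

### 2.2 The shifted Broyden class

Let $\tilde s=s-\sigma y$, $\tilde b=\tilde s^Ty$ and $\bar a=y^TAy$. For a scaling parameter $\gamma>0$ and a parameter $\eta\ge0$, the shifted Broyden update is

$$\frac1\gamma A_+=\Big(A-\frac{Ayy^TA}{\bar a}\Big)+\frac\varrho\gamma\,\frac{\tilde s\tilde s^T}{\tilde b}+\frac\eta{\bar a}\,ww^T,\qquad w=\frac{\bar a}{\tilde b}\,\tilde s-Ay. \tag{2.7}$$

If $\bar a=0$, the two terms with denominator $\bar a$ are left out.

**Corollary 2.1.** *Let $H_1$ have the form (2.1), and let the method (1.1)–(1.2) use the updates (2.2) and (2.7) with any $\gamma_k>0$, $\varrho_k>0$, $\mu_k\in(0,1)$ and $\eta_k\ge0$. Under Assumptions 2.1 and 2.2, both (2.4) and (2.5) hold.*

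**Proof.** Suppose that $H$ has the form (2.1). Then $b>0$ by Lemma 2.1, so $\zeta_+>0$ and $\tilde b=(1-\mu)b>0$. The matrix in parentheses in (2.7) is positive semidefinite, because $(z^TAy)^2\le\bar a\,z^TAz$ for all $z$. The other two terms are positive semidefinite as well. By induction, every $H_k$ has the form (2.1), and Theorem 2.1 applies. $\square$

Corollary 2.1 contains Theorem 2.8 of [6]. That theorem concludes $\liminf_{k\to\infty}|g_k|=0$ from the same hypotheses together with the additional restrictions

$$\eta_k\le1,\qquad \mu_k\le\overline\mu<1,\qquad 0<\underline\varrho\le\varrho_k\le\overline\varrho,\qquad 0<\underline\gamma\le\gamma_k\le\overline\gamma .$$

### 2.3 Limited-memory methods

The limited-memory methods of [6] are written in two ways. In the product form,

$$A_+=U_+U_+^T \tag{2.8}$$

for some rectangular matrix $U_+$. This includes the variationally-derived methods (2.10), (2.20) and (2.21) of [6].

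For the additive form, put $B=H^{-1}$, $\bar b=s^TBAy$, $\bar c=s^TBABs$, $\bar\delta=\bar a\bar c-\bar b^2$ and $v=\bar aABs-\bar bAy$. Suppose that $\bar\delta\ne0$, so that $\bar\delta>0$ and $\bar a>0$ by the Schwarz inequality. The updates (2.38) and (2.39) of [6] are then special cases of

$$\frac1\gamma A_+=\Big(A-\frac{Ayy^TA}{\bar a}-\frac{vv^T}{\bar a\bar\delta}\Big)+\frac\varrho\gamma\,\frac{\tilde s\tilde s^T}{\tilde b}+qq^T,\qquad q\in\mathcal R^N. \tag{2.9}$$

**Corollary 2.2.** *Corollary 2.1 remains true if, in any of the iterations, (2.7) is replaced by (2.8) with an arbitrary $U_+$, or (when $\bar\delta\ne0$) by (2.9) with an arbitrary $q$.*

**Proof.** As before, we only have to show that $A_+$ is positive semidefinite. This is clear for (2.8). For (2.9), the definitions of $\bar a$, $\bar b$, $\bar c$ and $\bar\delta$ show that the vectors

$$e_1=\frac{A^{1/2}y}{\sqrt{\bar a}},\qquad e_2=\frac{A^{1/2}(\bar aBs-\bar by)}{\sqrt{\bar a\bar\delta}}$$

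are orthonormal. The matrix in parentheses in (2.9) equals $A^{1/2}(I-e_1e_1^T-e_2e_2^T)A^{1/2}$ and is therefore positive semidefinite. So are the remaining two terms. $\square$

This contains Theorems 2.9 and 2.11 and Corollaries 2.1 and 2.2 of [6]. The restriction on $q$ in Theorem 2.9 and the special parameter choice (2.46) in Theorem 2.11 are not needed.

## 3 Remarks on the assumptions

Assumption 2.2 is a condition on the generated sequence. A value $\mu_k$ satisfying both of its inequalities exists only if $\zeta_k\hat a_k/a_k\ge\underline\mu^2$. Neither [6] nor this note proves that a given rule for choosing $\mu_k$ maintains this bound. In [6] the two inequalities enter at different places: the lower bound keeps $\zeta_k$ away from zero, and the damping condition is used to estimate $\tilde s^TB\tilde s$. The proof above is short because it uses them together.

Lemma 2.1 also applies when Assumption 2.2 fails. Summing (2.3) shows that, under Assumption 2.1,

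$$\sum_{k=1}^\infty\frac{\zeta_k\hat a_k}{a_k}=\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}|g_k|=0 .$$

Thus, if the damping condition holds, the lower bound on $\mu_k$ can be relaxed to $\sum_k\mu_k^2=\infty$, with this weaker conclusion.

The series also diverges if $\zeta_k$ stays away from zero and $\mathrm{Tr}A_k=O(k)$, since $\zeta\hat a/a\ge\zeta/(\zeta+\mathrm{Tr}A)$. This recovers the trace criterion of [5], quoted as Theorem 2.5 in [6]. Theorems 2.6 and 2.7 of [6] do without the damping condition by verifying that criterion for particular updates; we do not reprove them here.
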